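# Sub-Nyquist Sampling of Sparse Array Signals through Unknown Multipath and Doppler Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** An array of $M$ sensors observes $R$ emitters through unknown channels with $L$ delay taps and $D$ Doppler taps. The received signals are periodic and jointly occupy $S$ out of $W$ frequencies. When $RLD\le S$, the ensemble can have rank $\min(M,RLD)$, so treating it as sparse and correlated costs $\min(M,RLD)S$ samples per second. For $M\ge\log_2W$, we give an architecture of ideal filters, analog mixers, modulators and integrators that needs only $O((RS+RMLD)\log^{11}(MW))$. With high probability, one draw of the architecture acquires every such ensemble, and a polynomial-time algorithm reconstructs it stably. No coherence, conditioning or identifiability assumption is made. The rate is optimal up to the logarithmic factor when $R\le M$ and $RLD\le S\le W-D+1$. For an ensemble fixed in advance, the exponent 11 drops to 6. Finally, suppose that each emitter occupies an unknown interval and the channels are time invariant. Over long windows, general linear samples then acquire a fixed ensemble at any rate above the sum of the emitters' bandwidths.

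## I. Introduction

Large arrays in radar, sonar and communications record far more data than their few emitters produce. Ahmed, Shamshad and Hameed [1] showed how to remove much of this redundancy before digitization. They model the array output as *sparse and correlated* (S&C): each sensor sees an instantaneous mixture of $R$ latent signals with $S$ active frequencies. When $S\ge M$ and the signals are dispersed in time, their architecture samples at about $RS\log^6W$.

The latent signals in that model are not the emitters. A wideband wavefront reaches different sensors at different times, echoes add further delays, and motion shifts frequencies. Every resolvable delay and Doppler shift creates another latent signal. A single emitter in a reverberant scene can produce an ensemble of full rank, and the gain from correlation then disappears.

Yet the scene is still described by $RS$ source coefficients and $RMLD$ channel coefficients. This paper asks whether the cost of the channel can be *added* to the cost of the sources instead of multiplying it. The sampler must work without knowing the channels or the active frequencies. It also cannot rely on blind channel identification, which is ill posed when the channels have common or nearly common zeros.

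***Our Contributions:*** We show that the two costs add, up to logarithmic factors. Theorem 1 gives an architecture and an efficient algorithm that stably recover all ensembles in the periodic model of Section II, for arbitrary channel coefficients and $M\ge\log_2W$. Proposition 1 is a converse in the range stated in the abstract. Theorem 2 removes the logarithms and attains leading constant one for multiband emitters. It uses general linear samples, applies to a fixed ensemble, and has a larger additive channel cost.

Two ingredients drive the proofs. The first is a Hankel-type lifting rescaled to fit the active frequencies, so that its cost does not depend on how they cluster. The second is a family of ADC banks, in which a bank with $k$ channels runs at a rate proportional to $1/k$. These banks locate the spectrum of every reconstruction error that the algorithm can produce.

***Organization of the paper:*** Sections II–IV describe the signals, the architecture and the samples. Sections V and VI give the lifting and the algorithm, and Section VII states the sampling theorems. Related work, applications and conclusions follow in Sections VIII–X. The theorems are proved in Sections XI and XII.

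| Notation | Description |
|---|---|
| $M,\ W$ | Number of sensors, Nyquist rate per sensor |
| $R,\ L,\ D$ | Numbers of emitters, delay taps and Doppler taps |
| $S,\ \Lambda$ | Occupied bandwidth, total emitted bandwidth |
| $d,\ \ell$ | $d=\Lambda+RMLD$ and $\ell=\log_2(2MW)$ |
| $X_\omega,\ X_J$ | Column $\omega$ of $X$; $X$ with the columns outside $J$ set to zero |
| $\Vert\cdot\Vert,\ \Vert\cdot\Vert_{\rm op}$ | Euclidean or Frobenius norm; operator norm |
| $c,\ C,\ C_1,\ C_2$ | Positive constants, depending at most on $\beta$ in Theorem 1 |

## II. Signal Model

Let $M$ and $W\ge2$ be powers of two, and let $\mathcal W=\{-W/2,\dots,W/2-1\}$. The sensors record periodic complex baseband signals
$$x_m(t)=\sum_{\omega\in\mathcal W}X[m,\omega]e^{\iota2\pi\omega t},\qquad t\in[0,1).$$
They arise from emitted signals $s_r$ through unknown channels:
$$x_m(t)=\sum_{r=1}^R\sum_{\tau=0}^{L-1}\sum_{\nu=0}^{D-1}h_{m,r}[\tau,\nu]\,e^{\iota2\pi\nu t}s_r(t-\tau/W).$$
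If $c_r[\omega]$ are the Fourier coefficients of $s_r$, this reads
$$X[m,\omega]=\sum_{r=1}^R\sum_{\nu=0}^{D-1}p_{m,r,\nu}(z_\omega)\,c_r[\omega-\nu],\tag{1}$$
where $z_\omega=e^{-\iota2\pi\omega/W}$ and the $p_{m,r,\nu}$ are arbitrary polynomials of degree less than $L$. Everything below also holds for the nodes $z_\omega=\omega$, which suit fractional delays. In both cases $z_{\omega-\nu}$ is an affine function of $z_\omega$.

Let $\Gamma_r$ be the support of $c_r$, and let $B_r$ be the size of the shortest integer interval containing it. We assume a guard band, $\Gamma_r+\{0,\dots,2D-2\}\subset\mathcal W$, which is no restriction when $D=1$. The occupied band is $\Gamma=\bigcup_r\Gamma_r+\{0,\dots,D-1\}$.

Fix integers with $L\le W$, $D\le S\le W$ and $S\le\Lambda\le RS$. The class $\mathcal C$ consists of all ensembles (1) such that
$$|\Gamma|\le S,\qquad\sum_{r=1}^R\min(S,B_r)\le\Lambda.\tag{2}$$
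For $\Lambda=RS$ the second condition is automatic. Smaller values describe emitters that each use only part of the band. The S&C model is the case $L=D=1$, $\Lambda=RS$. The decoder knows only the nodes and the five parameters $R,L,D,S,\Lambda$.

## III. Sampling Architecture

We use the components of [1], together with the ideal linear time-invariant filters of [2]. Fix a power of two $N\ge M$, and let $k_0$ be the smallest power of two that is at least $\min(M,C_1\ell^2)$. There is one *bank* for each $k\in\{k_0,2k_0,\dots,M\}$.

The *front end* of bank $k$ reduces $M$ signals to $k$. Each sensor signal passes through a filter with random $\pm1$ frequency response. An analog vector-matrix multiplier (AVMM) then applies a $k\times M$ matrix $A_k$ with random entries $\pm k^{-1/2}$. Bank $M$ bypasses its front end.

The *back end* filters the $k$ signals with new random signs and mixes them by the unitary $k$-point DFT. Each output is multiplied by its own random $\pm1$ waveform of chip rate $W$, integrated, and sampled at rate $\min(W,N/k)$. All signs are independent and uniform.

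There are fewer than $2M$ ADCs and $3M$ filters. Each bank takes at most $N$ samples per second, and there are at most $\ell$ banks. The hardware depends on the signal model only through $N$.

## IV. Observations in Matrix Form

The front end acts on each frequency separately:
$$\mathcal A_kX=A_k(\Xi\circ X)\quad(k<M),\qquad\mathcal A_MX=X.$$
Here $\Xi$ is a sign matrix and $\circ$ is the entrywise product.

The integral of $e^{\iota2\pi\omega t}$ over the $n$th chip is $W^{-1}\theta_\omega e^{\iota2\pi\omega n/W}$, where $2/\pi\le|\theta_\omega|\le1$. We include the factor $1/\theta_\omega$ in the back-end filters and scale the samples by $\sqrt W$. The back end becomes
$$\mathcal Q_kZ=P_kF_k\operatorname{vec}(\Xi_k\circ Z).$$
The matrix $F_k$ is unitary, with entries of modulus $(kW)^{-1/2}$. The matrix $P_k$ is block diagonal, and each of its $\min(N,kW)$ blocks is one row of random signs. We observe
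$$y_k=\Phi_kX+e_k,\qquad\Phi_k=\mathcal Q_k\mathcal A_k,\tag{3}$$
and write $e$ for the concatenated noise.

## V. A Balanced Lifting

Stacking delayed and modulated copies of the signals gives a matrix whose rank is small compared with its height. On a clustered set of frequencies, however, the delayed copies are nearly parallel, and noise concentrates in a few directions. We correct this with a Forster transform [13].

Fix depths $L',D'$, a group size $g\ge L'$, and $\epsilon\in(0,1/2]$. Put $v_\omega=(1,z_\omega,\dots,z_\omega^{L'-1})^{\mathsf T}$.

**Lemma 1.** *Let $J\subset[-2W,2W]$ be a set of at most $g$ integers, with diameter less than $W$. In time polynomial in $W,L',1/\epsilon$, one can find an invertible $\Theta$ such that the unit vectors $u_\omega=\Theta v_\omega/\|\Theta v_\omega\|$ obey*
$$\sum_{\omega\in J}u_\omega u_\omega^*\preceq\frac{g}{(1-\epsilon)L'}\,I.$$

*Proof:* If $|J|\le L'$, the $v_\omega$ are independent and can be made orthonormal. Otherwise start with weights $\gamma_\omega=1$ and set
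$$\Sigma=\sum_\omega\gamma_\omega v_\omega v_\omega^*,\qquad\sigma_\omega=\gamma_\omega v_\omega^*\Sigma^{-1}v_\omega,\qquad a=L'/|J|.$$
While some $\sigma_\omega<(1-\epsilon)a$, multiply that $\gamma_\omega$ by $1+\epsilon$. The potential $\log\det\Sigma-a\sum_\omega\log\gamma_\omega$ changes by
$$\log(1+\epsilon\sigma_\omega)-a\log(1+\epsilon)\le-a\epsilon^2/2.$$
It starts at $O(L'^2\log W)$. It stays above $-L'^2\log W$: keep the $L'$ largest weights in the Cauchy–Binet formula, and note that the nodes are $1/W$-separated. So the process stops after polynomially many steps. With $\Theta=\Sigma^{-1/2}$ we have $\sum_\omega\sigma_\omega u_\omega u_\omega^*=I$, which gives the claim. ∎

Set $X_\omega=0$ outside $\mathcal W$. For $\omega\in\mathcal W^+=\mathcal W+\{0,\dots,D'-1\}$, let $(\mathcal DX)_\omega$ be the stack of $X_\omega,\dots,X_{\omega-D'+1}$, divided by $\sqrt{D'}$. The map $\mathcal D$ is an isometry.

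Given $T\subset\mathcal W^+$, split it in increasing order into groups of $g$ elements, the last possibly smaller. All our groups will have diameter less than $W$. Apply Lemma 1 to each. Let $\mathcal U_TV$ be the block-diagonal matrix with one block per group, whose columns are $u_\omega\otimes V_\omega$. Then $\mathcal U_T^*\mathcal U_TV=V_T$. The lifting is
$$\mathcal H_T=\mathcal U_T\mathcal D.$$

**Lemma 2.** *Every ensemble (1) satisfies*
$$\operatorname{rank}\mathcal H_TX\le(L+L')(D+D')\sum_{r=1}^R\left(\frac{\min(|T|,B_r+D+D')}{g}+2\right).\tag{4}$$
*If $G$ has independent standard complex Gaussian entries and $H=\mathcal H_TG$, then*
$$\mathbb E\,H^*H\preceq MI,\qquad\mathbb E\,HH^*\preceq\frac{g}{(1-\epsilon)L'D'}\,I.\tag{5}$$

*Proof:* Up to invertible row and column operations, the rows of a block are the functions $\omega\mapsto z_\omega^aX[m,\omega-\nu]$ with $a<L'$ and $\nu<D'$. By (1), they lie in the span of the functions $z_\omega^bc_r[\omega-\mu]$ with $b<L+L'$ and $\mu<D+D'$. For fixed $r$, these vanish outside an interval of $B_r+D+D'$ integers. An interval containing $n$ points of $T$ meets at most $n/g+2$ groups. This proves (4).

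Next, $\mathbb E\langle(\mathcal DG)_\omega,(\mathcal DG)_{\omega'}\rangle$ is zero for $\omega\ne\omega'$ and at most $M$ otherwise. Also $\mathbb E(\mathcal DG)_\omega(\mathcal DG)_\omega^*\preceq I/D'$. Together with Lemma 1, these give (5). ∎

## VI. Signal Reconstruction Algorithm

Take $L'=L$, $D'=D$, $\epsilon=1/2$, and
$$g=LD+\lceil\Lambda/R\rceil,\qquad\rho=300RLD,\qquad S_k=\lceil C_2d\ell^4/k\rceil.$$
Cut $\mathcal W$ into consecutive *cells* of $D$ frequencies, the last possibly shorter. A *$p$-set* is a union of at most $6pS/D$ cells.

The algorithm uses column-wise hard thresholding. Given a vector $b_k$, start from $Z^0=0$ and iterate
$$\widetilde Z^j=Z^j+\mathcal Q_k^*(b_k-\mathcal Q_kZ^j),\qquad Z^{j+1}=\widetilde Z^j\text{ restricted to its }S_k\text{ largest columns}.\tag{6}$$

Set $V^0=0$ and $T^0=\emptyset$. The estimate after $i$ iterations is $X^i=\mathcal D^*V^i$. One iteration has four steps.

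1. **Locate.** In each bank, run (6) with $b_k=y_k-\Phi_kX^i$, and put $\widehat Z_k=Z^{\ell+1}$. Set $n_\omega=\max_k\|(\widehat Z_k)_\omega\|$. Let $T'$ be a 3-set maximizing $\|n_{T'}\|$.
2. **Merge.** Let $T$ be the 12-set formed by $T'\cup T^i$ and all adjacent cells.
3. **Truncate.** Let $Z$ be a best rank-$\rho$ approximation of $\mathcal H_T(X^i+\Phi_M^*b_M)$, and put $\widetilde V=\mathcal U_T^*Z$.
4. **Prune.** Let $T^{i+1}$ be a 1-set maximizing $\|\widetilde V_{T^{i+1}}\|$, and put $V^{i+1}=\widetilde V_{T^{i+1}}$.

The maximizations only require sorting cells. An iteration takes a number of arithmetic operations and singular value decompositions that is polynomial in $M$ and $W$.

The *two-bank variant* uses only banks $k_0$ and $M$. For a run of $i$ iterations, it first applies $i$ steps of (6) to $y_{k_0}$, keeping $S$ columns. It chooses $T'$ from the column norms of the result and uses this $T'$ throughout.

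## VII. Sampling Theorems

**Theorem 1.** *Let $M\ge\log_2W$, and fix $\beta\ge1$ and the parameters of $\mathcal C$. For suitable constants $C_1,C_2,C$, each of the following holds with probability $1-O((MW)^{-\beta})$.*

*(i) If $N\ge Cd\ell^{10}$, then for all $X\in\mathcal C$, all noise vectors $e$ and all $i$,*
$$\|X^i-X\|\le2^{-i}\|X\|+200\|e\|.$$

*(ii) Fix in advance any $X\in\mathbb C^{M\times W}$ and any $X_0\in\mathcal C$. If $N\ge C(d\ell^5+S\ell^6)$, the two-bank variant satisfies*
$$\|X^i-X\|\le C\left(2^{-i}\|X_0\|+\|X-X_0\|+\|e\|\right).$$

*Proof:* See Section XI.

### A. Discussion on Theorem 1

The cumulative sampling rate is $O(d\ell^{11})$ in (i) and $O(d\ell^5+S\ell^6)$ in (ii), where $d\le RS+RMLD$. We have not optimized the exponents. Without noise, the iterates in (i) converge to $X$ at a linear rate.

For $L=D=1$ and $S\ge M$, the rate in (ii) is at most a constant multiple of that in [1]. At the price of added filters, it has no coherence parameter, and model error is amplified only by a constant.

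**Proposition 1.** *If $R\le M$ and $RLD\le S\le W-D+1$, every linear sampler that is injective on $\mathcal C$ takes at least $d/5$ samples.*

*Proof:* We exhibit two linear subspaces of $\mathcal C$. First, give $\lfloor\Lambda/S\rfloor$ emitters arbitrary spectra on the lowest $S-D+1$ frequencies, and connect each to its own sensor. This subspace has dimension at least $\Lambda/2-RD$.

Second, take $RL$ tones spaced $D$ apart, starting at the lowest frequency, and give each emitter $L$ consecutive ones. By polynomial interpolation, (1) then produces every matrix on the lowest $RLD$ frequencies. This subspace has dimension $RMLD$. The larger of the two dimensions is at least $d/5$. ∎

The second subspace contains ensembles of rank $\min(M,RLD)$. A sampler for all S&C ensembles of that rank needs $\min(M,RLD)S$ samples. When $S\ge MLD$, Theorem 1 improves on this by a factor of $\min(M/R,LD)$, up to logarithms.

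### B. Reaching the Landau Rate

Let $\mathcal C_{\rm band}$ be the set of ensembles (1) with $\sum_rB_r\le\Lambda$. The bands are unknown and may overlap.

**Theorem 2.** *Let $1/\epsilon\ge2$ be an integer, and suppose $RLD/\epsilon^2\le\Lambda\le RW$. There is a nonadaptive random linear sampler with at most*
$$(1+C\epsilon)\Lambda+C\epsilon^{-6}\,\frac W\Lambda\,M(RLD)^2\tag{7}$$
*samples, and a polynomial-time decoder, with the following property. For each $X\in\mathbb C^{M\times W}$, the estimate from noiseless samples obeys*
$$\mathbb E\|\widehat X-X\|^2\le3\epsilon^{-3}\operatorname{dist}(X,\mathcal C_{\rm band})^2.$$

*Proof:* See Section XII.

This sampler uses general linear functionals rather than the architecture of Section III. For a time-invariant medium, $D=1$. Lengthening the window then scales $W$ and $\Lambda$ together and leaves $M,R,L$ fixed, so the second term of (7) stays bounded. Any rate above the sum of the emitters' bandwidths is therefore achievable. This is the array analogue of Landau's rate [5].

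The leading constant is optimal when $R\le M$ and $\Lambda\le R(W-2D+2)$. The class then contains a subspace of dimension $\Lambda$, and fewer than $\Lambda$ linear samples almost surely fail to determine a Gaussian element of it.

## VIII. Related Work

Sub-Nyquist sampling of spectrally sparse signals was developed in [3], [4], and of correlated ensembles in [2]. The architecture of [1] exploits both structures. Sums of the usual convex penalties cannot do so with generic measurements [6]. Bahmani and Romberg [7] obtain uniform, efficient recovery of sparse and low-rank matrices from $O(R\max(M,S\log(W/S)))$ nested measurements; see also [8]. Applied to (1), the bounds of [1], [2], [7] have the rank $\min(M,RLD)$ in place of $R$.

Guarantees for multichannel blind deconvolution aim to identify the factors. They use additional structure, such as random channel subspaces [9] or sparse filters [10]. We recover only the array output, so identifiability plays no role. We know of no earlier efficient guarantee for the whole class (1)–(2) at a rate near $d$.

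The low rank of stacked delayed signals is classical in blind identification and in parallel MRI; see the survey [11]. Step 3 is a form of Cadzow's iteration. Cai, Qu, Xu and Ye [12] analyzed Gaussian measurements of sums of exponentials through the norm of a random Hankel matrix. Lemma 1 is a constructive instance of Forster's theorem [13]. What we add is its use to fit the lifting to an unknown sparse spectrum.

Iteration (6) and the merge-and-prune structure follow [14], [15]. Estimating column norms from small random projections is the idea behind block heavy-hitter sketches; see [16]. Lemma 4 is a version of the embedding theorem of [17]. Theorem 2 combines a randomized range finder [18] with an eigenspace construction modeled on ESPIRiT [19].

## IX. Applications

**Wideband arrays.** Suppose the path delays are real numbers bounded in modulus by $\tau_0$. On $\mathcal W$, the Taylor polynomial of degree $L-1$ approximates $e^{-\iota2\pi\omega\tau}$ within $(e\pi W\tau_0/L)^L$. This is at most $2^{-L}$ once $L\ge2e\pi W\tau_0$. Model (1) with $z_\omega=\omega$ thus applies to any array geometry, and Theorem 1(ii) absorbs the approximation error.

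For the half-wavelength array of [1] with carrier $\omega_c$, we have $W\tau_0=O(MW/\omega_c)$. In [1] this quantity is the approximate rank per emitter and multiplies $S$. Here it enters only the additive term.

**Reverberant media.** Let the medium have a rational $M\times R$ transfer matrix of McMillan degree $n$, with $1\le n\le RW$ and no poles at the nodes. It factors as $P(z)Q(z)^{-1}$, where $Q$ is invertible at the nodes and the column degrees of $P$ sum to at most $n$ [20]. Absorb $Q^{-1}$ into the sources, and split each column of $P$ into pieces of $L=\lceil n/R\rceil$ taps. This gives (1) with at most $2R$ emitters. Hence $d\le2RS+2M(n+R)$, however long the medium rings.

## X. Conclusion

In the periodic model, unknown multipath and Doppler spread add their number of coefficients to the sampling rate of an array, up to logarithmic factors. This holds for arbitrary channels, with stable and efficient reconstruction. For a fixed multiband ensemble and a time-invariant medium, general linear samples approach the total emitted bandwidth. Whether the simpler hardware of Section III can attain that constant remains open.

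## XI. Proof of Theorem 1

### A. Tools

A matrix $\Psi$ has RIP$(n,\delta)$ if $|\|\Psi x\|^2-\|x\|^2|\le\delta\|x\|^2$ for all $n$-sparse $x$. We use two known cases.

**(F1)** The matrix $A_k$ has RIP$(ck/\ell,1/8)$ with probability $1-2e^{-ck}$ [21]. For large $C_1$ and $k<M$, it therefore has RIP$(800\kappa,1/8)$ for an integer $\kappa\ge\max(ck/\ell,\beta\ell)$, after decreasing $c$.

**(F2)** If $N\ge C\delta^{-2}n\ell^4$, then $P_kF_k$ has RIP$(n,\delta)$ with probability $1-O(e^{-c\ell^2})$. For $N\ge kW$ the matrix is unitary. Otherwise this is [22, Theorem 1] for a basis of coherence one, since then $kW\ge\sqrt{MW}$.

The Gaussian width of a set is $w(\mathcal T)=\mathbb E\sup_{x\in\mathcal T}\operatorname{Re}\langle G,x\rangle$. Convex hulls and orthogonal projections do not increase it. A union of $n$ subsets of the unit ball has width at most their largest width plus $C\sqrt{\log n}$.

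We use Talagrand's majorizing measure theorem [23] in the following form, obtained by starting the chain at level $\log_2K$. Let $\mathcal T$ lie in the unit ball and let $K$ be a power of two. There are sets $\mathcal N_j$ of size at most $\exp(2^{j+1}K)$ such that every $x\in\mathcal T$ has an expansion
$$x=\sum_{j\ge0}x^{(j)},\qquad x^{(j)}\in\mathcal N_j,\qquad\|x^{(0)}\|\le1,\qquad\sum_{j\ge1}2^{j/2}\|x^{(j)}\|\le\frac{Cw(\mathcal T)}{\sqrt K}.\tag{8}$$

**Lemma 3.** *Let $\Psi$ have RIP$(800K,\delta)$, with $K$ a positive integer and $\delta\le1/8$. Let $\Phi x=\Psi(\xi\circ x)$ for random signs $\xi$. For a fixed unit vector $x$ and $\lambda\ge1$,*
$$\mathbb P\{|\|\Phi x\|^2-1|>4\delta\}\le e^{-16K},\qquad\mathbb P\{\|\Phi x\|>4\sqrt\lambda\}\le e^{-16\lambda K}.$$

*Proof:* The first bound is the Krahmer–Ward theorem [24, Theorem 3.1]. The complex case reduces to the real one by absorbing the phases of $x$ into $\Psi$ and stacking real and imaginary parts.

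For the second, sort $x$ by magnitude into blocks of $n=800K$ entries. The first block contributes at most $\sqrt{9/8}$ to $\|\Phi x\|$. Let $x'$ be the rest. An entry of a later block has modulus at most $n^{-1/2}$ times the norm of the preceding block, so $\|\Psi\operatorname{diag}(x')\|_{\rm op}^2\le9/(8n)$. Thus $\|\Psi(\xi\circ x')\|$ is convex in $\xi$, with mean at most $\sqrt{9/8}$ and squared Lipschitz constant at most $9/(8n)$. By convex concentration [25, Theorem 6.10], it exceeds its mean by $\sqrt\lambda$ with probability at most $e^{-\lambda n/9}$. ∎

**Lemma 4.** *In Lemma 3, let $K$ be a power of two, and let $\mathcal T$ lie in the unit ball with $w(\mathcal T)\le\delta\sqrt K$. With probability $1-e^{-K}$,*
$$|\langle x,(\Phi^*\Phi-I)y\rangle|\le C\delta\qquad\text{for all }x,y\in\mathcal T.$$

*Proof:* Apply the first bound of Lemma 3 to all $x+\iota^ay$ with $x,y\in\mathcal N_0$ and $0\le a\le3$. Apply the second to $\mathcal N_j$ with $\lambda=2^j$. The failure probabilities sum to less than $e^{-K}$. Polarization gives the claim for $x^{(0)},y^{(0)}$. By (8), both $x-x^{(0)}$ and its image have norm at most $C\delta$, and likewise for $y$. ∎

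### B. The Set of Possible Errors

Let $X\in\mathcal C$ and $V=\mathcal DX$. The support of $V$ lies in
$$\Gamma+\{0,\dots,D-1\}=\Gamma\cup(\Gamma+D-1)\subset\mathcal W,$$
which has at most $2S$ elements. Each of its maximal intervals has some length $a\ge D$ and meets at most $3a/D$ cells. So $V$ is supported on a 1-set $T^\star$.

A 12-set has at most $72S$ elements. By (2) and (4),
$$\operatorname{rank}\mathcal H_TX\le4LD\left(\frac{72\Lambda+2RD}{g}+2R\right)\le\rho\qquad\text{for every 12-set }T.\tag{9}$$

Define
$$\mathcal V=\operatorname{conv}\{\mathcal U_T^*Z:\ T\text{ a 12-set},\ \operatorname{rank}Z\le2\rho,\ \|Z\|\le1\},\qquad\mathcal K=\mathcal D^*\mathcal V.$$
Both sets lie in the unit ball. The gauge $\|\cdot\|_{\mathcal V}$ dominates the Frobenius norm and does not increase when columns are set to zero. Applying (9) to $T^\star$ gives
$$\|V_J\|_{\mathcal V}=\|V_J\|\qquad\text{for every set }J.\tag{10}$$

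An $n_1\times n_2$ matrix Gaussian series with variance parameter $v$ has expected norm at most $\sqrt{2v\log(n_1+n_2)}$ [26, Theorem 4.1.1]. By (5), the part of $\mathcal K$ that comes from one set $T$ has squared width at most
$$2\rho\,(\mathbb E\|\mathcal H_TG\|_{\rm op})^2\le CRLD\left(M+\frac g{LD}\right)\ell\le Cd\ell.$$
There are at most $(W+1)^{72S}$ sets $T$, and $S\le d$. Hence
$$w(\mathcal K)^2\le Cd\ell.\tag{11}$$

We will use one elementary fact repeatedly. Suppose $Z$ is a nearest point to $\widetilde Z$ in a set containing $Z_\star$. Expanding squares gives
$$\|Z-Z_\star\|^2\le2\operatorname{Re}\langle Z-Z_\star,\widetilde Z-Z_\star\rangle.\tag{12}$$

### C. Locating the Spectrum of the Error

Put $\eta=1/100$.

**Lemma 5.** *If $N\ge Cd\ell^{10}$, the following hold with probability $1-O((MW)^{-\beta})$.*

*(a) $|\langle E',(\Phi_M^*\Phi_M-I)E\rangle|\le\eta/2$ for all $E,E'\in\mathcal K$.*

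*(b) For every $E\in\mathcal K$ supported on a 3-set and every $\|e\|\le\eta/4$, Step 1 applied to $b_k=\Phi_kE+e_k$ returns $T'$ with $\|E_{T'^c}\|\le14\eta$.*

*Proof:* A front end can hide or amplify some columns of $E$. We show that bank $k$ does so for only a few columns, and we use it only for columns so weak that losing a few is harmless.

*1) Front ends.* Expand $E=\sum_jE^{(j)}$ by (8), applied to $\mathcal K$ with a power of two $K_0$ of order $d\ell$. Set
$$q_\omega=6\sum_{j\ge1}2^{j/2}\|E^{(j)}_\omega\|.$$
By (11), we can choose $K_0\ge\beta\ell$ so that $\|q\|\le\eta$ for all $E\in\mathcal K$.

Fix $k<M$ and condition on (F1). Call a column of an element of $\mathcal N_0$ *bad* if $\mathcal A_k$ changes its norm by more than a factor of two. For $j\ge1$, call a column of an element of $\mathcal N_j$ bad if $\mathcal A_k$ multiplies its norm by more than $4\cdot2^{j/2}$.

By Lemma 3, columns are bad independently, each with probability at most $\exp(-16\cdot2^j\kappa)$. An element of $\mathcal N_j$ therefore has $K_0/\kappa$ or more bad columns with probability at most
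$$\left(We^{-16\cdot2^j\kappa}\right)^{\lceil K_0/\kappa\rceil}\le e^{-15\cdot2^jK_0}.$$
A union bound excludes this for all elements of all $\mathcal N_j$. No column is bad when $j\ge\ell$, because $\|A_k\|_{\rm op}\le\sqrt M$.

Let $\mathcal B_k$ collect the bad columns of all the $E^{(j)}$. For large $C_2$,
$$|\mathcal B_k|\le\frac{\ell K_0}{\kappa}\le\frac{Cd\ell^3}{k}\le\frac{\eta^2S_k}{1152\,\ell}.\tag{13}$$
The triangle inequality gives
$$\tfrac12\|E_\omega\|-q_\omega\le\|(\mathcal A_kE)_\omega\|\le2\|E_\omega\|+q_\omega\qquad(\omega\notin\mathcal B_k).\tag{14}$$
For $k=M$, both statements hold with $\mathcal B_M=\emptyset$. Write $\mathcal A_kE=O+Y$, where $O$ is the part on $\mathcal B_k$. Then $\|O\|\le\sqrt M$ and $\|Y\|\le3$.

*2) Back ends.* We first bound $w(\mathcal A_k\mathcal K)$ for $k<M$. Given $A_k$ and a Gaussian $G$, the process
$$E\mapsto\operatorname{Re}\langle A_k^*G,\Xi\circ E\rangle$$
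has sub-Gaussian increments for the metric $\mu\|E-E'\|$, where $\mu$ is the largest modulus of an entry of $A_k^*G$. These entries are standard complex Gaussians, so $\|\mu\|_{L^p}\le C\sqrt p$ for $p\ge\ell$. Talagrand's comparison theorem [23] and Jensen's inequality yield
$$\|w(\mathcal A_k\mathcal K)\|_{L^p}\le C\sqrt p\,(w(\mathcal K)+\sqrt p).$$
Take $p=(\beta+1)\ell$. By Markov's inequality, $w(\mathcal A_k\mathcal K)^2\le Cd\ell^2$ with probability $1-e^{-p}$. For $k=M$ this bound follows from (11).

Condition on the front ends. Let $\mathcal T_k$ consist of those matrices in the unit ball that either have at most $2S_k$ nonzero columns, or equal $\frac13(\mathcal A_kE)_{J^c}$ for some $E\in\mathcal K$ and $|J|\le S_k$. Since $\ell\le3k$ and $k\le d$,
$$w(\mathcal T_k)^2\le C\left(d\ell^2+S_k(k+\ell)\right)\le Cd\ell^4.$$
Put $\alpha=\eta/(28\sqrt\ell)$. Apply Lemma 4 with $\delta=c\alpha$ and $K$ of order $d\ell^5$. By (F2), this is allowed when $N\ge Cd\ell^{10}$. We obtain
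$$|\langle Z',(\mathcal Q_k^*\mathcal Q_k-I)Z\rangle|\le\alpha\qquad(Z,Z'\in\mathcal T_k).\tag{15}$$
As $\mathcal K\subset3\mathcal T_M$ and $9\alpha\le\eta/2$, this proves (a). Summed over the banks, all failure probabilities so far are $O((MW)^{-\beta})$. The rest of the proof is deterministic.

*3) Thresholding.* Let $\|Z\|_{(k)}$ be the largest Frobenius norm of at most $2S_k$ columns of $Z$. In (6),
$$\widetilde Z^j-\mathcal A_kE=(\mathcal Q_k^*\mathcal Q_k-I)(O-Z^j+Y)+\mathcal Q_k^*e_k.$$
By (15),
$$\|\widetilde Z^j-\mathcal A_kE\|_{(k)}\le\alpha\|O-Z^j\|+3\alpha+2\|e_k\|.$$
With (12) and $\|Y\|\le3$, this gives
$$\|Z^{j+1}-O\|\le2\|\widetilde Z^j-O\|_{(k)}\le\tfrac14\|Z^j-O\|+7.$$
Hence $\|Z^\ell-O\|\le11$, and
$$\|\widetilde Z^\ell-\mathcal A_kE\|_{(k)}\le a_k:=14\alpha+2\|e_k\|,\qquad\sum_ka_k^2\le\eta^2.\tag{16}$$

Put $t_k=24/\sqrt{S_k}$. If the last thresholding step discards anything, it keeps at least $S_k/2$ columns outside $\mathcal B_k$. Their joint norm is at most $3+a_k\le4$. Every discarded column therefore has norm at most $t_k/4$.

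*4) Combining the banks.* Each $\mathcal A_kE$ vanishes off the support of $E$. By (16), $n$ has norm at most $\eta$ off that support. The support lies in a 3-set, so the choice of $T'$ gives $\|n_{T'^c}\|\le\eta$.

Assign to bank $k$ the columns
$$J_k=\{\omega:\ t_k\le\|E_\omega\|<t_{2k}\},\qquad t_{2M}:=\infty.$$
Then $|J_k|\le S_k$. The unassigned columns have total energy at most $18St_{k_0}^2$. This is at most $\eta^2$ for large $C_2$, because $k_0\le2C_1\ell^2$ and $S\le d$. For $k<M$ we have $t_{2k}^2\le1152/S_k$. By (13), the columns in $\bigcup_k(J_k\cap\mathcal B_k)$ also have total energy at most $\eta^2$.

Consider a remaining column $\omega\in J_k\setminus\mathcal B_k$, and let $f_\omega=\|(\widetilde Z^\ell-\mathcal A_kE)_\omega\|$ in bank $k$. By (16), $\|f\|\le\eta$. By (14) and the bound on discarded columns,
$$n_\omega\ge\tfrac12\|E_\omega\|-q_\omega-f_\omega-\tfrac14t_k\ge\tfrac14\|E_\omega\|-q_\omega-f_\omega.$$
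Therefore
$$\|E_{T'^c}\|\le4(\|n_{T'^c}\|+\|q\|+\|f\|)+2\eta\le14\eta.\qquad∎$$

### D. Proof of Part (i)

Let $\phi_i=\|V-V^i\|_{\mathcal V}$ and $E=X-X^i$. Then $E\in\phi_i\mathcal K$, and $\phi_0=\|X\|$ by (10). Suppose Lemma 5(a) holds with some bound $\zeta\le1$ in place of $\eta/2$. We have
$$X^i+\Phi_M^*b_M=X+(\Phi_M^*\Phi_M-I)E+\Phi_M^*e_M.$$
In Step 3, the matrix $Z-\mathcal H_TX$ has rank at most $2\rho$ by (9). Its image under $\mathcal H_T^*$ thus lies in $\|Z-\mathcal H_TX\|\,\mathcal K$. By (12),
$$\|\widetilde V-V_T\|_{\mathcal V}\le\|Z-\mathcal H_TX\|\le2\zeta\phi_i+4\|e\|.$$
With (10), we get $\|\widetilde V-V\|_{\mathcal V}\le a$, where $a=2\zeta\phi_i+4\|e\|+\|V_{T^c}\|$.

Write $J=T^{i+1}$. By the choice made in Step 4,
$$\|V_{J^c}\|\le a+\|\widetilde V_{J^c}\|\le a+\|\widetilde V_{(T^\star)^c}\|\le2a.$$
Since $V-V^{i+1}=(V-\widetilde V)_J+V_{J^c}$, another use of (10) gives
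$$\phi_{i+1}\le3\left(2\zeta\phi_i+4\|e\|+\|V_{T^c}\|\right).\tag{17}$$

It remains to bound $V_{T^c}$. The matrix $X^i$ is supported on $T^i-\{0,\dots,D-1\}$, so $E$ is supported on a 3-set. A frequency $\omega\in\mathcal W\setminus T$ is at distance at least $D$ from $T'\cup T^i$. For $0\le\nu<D$, it follows that $\omega-\nu\notin T'$ and $X^i_{\omega-\nu}=0$. Thus $V_\omega=(\mathcal D(E_{T'^c}))_\omega$, and $\|V_{T^c}\|\le\|E_{T'^c}\|$.

Take any positive $\lambda\ge\max(\phi_i,400\|e\|)$. Step 1 is invariant under scaling, so Lemma 5(b) applies to $E/\lambda$ and $e/\lambda$. It gives $\|V_{T^c}\|\le14\eta\lambda$. With $\zeta=\eta/2$, inequality (17) becomes
$$\phi_{i+1}\le48\eta\lambda\le\lambda/2.$$
By induction, $\|X-X^i\|\le\phi_i\le\max(2^{-i}\|X\|,200\|e\|)$. ∎

### E. Proof of Part (ii)

By (F1), (F2), (11) and Lemmas 3 and 4, the following hold with the required probability.

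- Lemma 5(a) holds with the bound $\zeta=1/12$. This needs $N\ge Cd\ell^5$.
- The map $\mathcal Q_{k_0}$ has RIP$(4Sk_0,1/8)$. This needs $N\ge CS\ell^6$.
- The map $\mathcal A_{k_0}$ preserves every column norm of $X_0$ and of $X-X_0$ within a factor of two.
- In both banks, $\|\Phi_k(X-X_0)\|\le4\|X-X_0\|$.

The last property lets us treat $X-X_0$ as noise, so assume $X=X_0$. Put $O=\mathcal A_{k_0}X$. By (12), the iterates (6) satisfy $\|Z^{j+1}-O\|\le\frac14\|Z^j-O\|+4\|e\|$. Hence
$$\|Z^i-O\|\le a':=2\cdot4^{-i}\|X\|+6\|e\|.$$
As in the pruning argument, $\|O_{T'^c}\|\le2a'$. In every iteration, therefore, $\|V_{T^c}\|\le\|X_{T'^c}\|\le4a'$. Now (17) gives $\phi_i\le2^{-i}\|X\|+24(\|e\|+a')$. ∎

## XII. Proof of Theorem 2

We use a standard identity. Fit a fixed vector by least squares in a fixed subspace of dimension $n$, using $n+p$ complex Gaussian measurements with $p\ge1$. The expected squared error is $1+n/p$ times the squared distance to the subspace. This follows from $\mathbb E\|G^\dagger\|^2=n/p$ for an $(n+p)\times n$ complex Gaussian matrix $G$; see [27].

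Use the lifting of Section V with
$$L'=L/\epsilon,\qquad D'=D/\epsilon,\qquad g=\lceil\epsilon\Lambda/R\rceil,\qquad T=\mathcal W^+.$$
The hypotheses give $\max(L',D')\le g\le W$ and $Rg\le2\epsilon\Lambda$. The map $\mathcal H=\mathcal H_T$ is an isometry. By (4), it sends $\mathcal C_{\rm band}$ into matrices of rank at most
$$\rho=\left\lfloor(1+\epsilon)^2(1+8\epsilon)L'D'\Lambda/g\right\rfloor.$$

The first samples are the entries of $(\mathcal HX)\Omega$, where $\Omega$ is complex Gaussian with $\rho'=\rho+\lceil\epsilon\rho\rceil\le(1+2\epsilon)\rho$ columns. The lifted matrix has at most $3WML'D'/g$ rows. The number of these samples is thus bounded by the second term of (7).

Let $\Pi$ be the projection onto the range of $(\mathcal HX)\Omega$. Apply the least-squares identity to each row of $\mathcal HX$, using the row space of its best rank-$\rho$ approximation. The fitted matrix has its columns in the range of $\Pi$, so
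$$\mathbb E\|(I-\Pi)\mathcal HX\|^2\le(1+1/\epsilon)\operatorname{dist}(X,\mathcal C_{\rm band})^2.\tag{18}$$

The operator $\mathcal G=\mathcal H^*\Pi\mathcal H$ on $\mathbb C^{M\times W}$ satisfies $0\preceq\mathcal G\preceq I$. For an independent Gaussian $G$, (5) gives
$$\operatorname{tr}\mathcal G=\mathbb E_G\|\Pi\mathcal HG\|^2\le\frac{\rho'g}{(1-\epsilon)L'D'}\le(1+C\epsilon)\Lambda.$$
Let $\mathcal S$ be the span of the eigenvectors of $\mathcal G$ with eigenvalue at least $1-\epsilon$. Its dimension is at most a deterministic integer $n\le(1+C\epsilon)\Lambda$. Moreover,
$$\epsilon\operatorname{dist}(X,\mathcal S)^2\le\langle X,(I-\mathcal G)X\rangle=\|(I-\Pi)\mathcal HX\|^2.\tag{19}$$

The remaining samples are $n+\lceil\epsilon n\rceil$ independent Gaussian measurements of $X$. They do not depend on $\mathcal S$, so the sampler is nonadaptive. Let $\widehat X$ be their least-squares fit in $\mathcal S$. The identity, (18) and (19) give
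$$\mathbb E\|\widehat X-X\|^2\le\frac{(1+1/\epsilon)^2}{\epsilon}\operatorname{dist}(X,\mathcal C_{\rm band})^2\le3\epsilon^{-3}\operatorname{dist}(X,\mathcal C_{\rm band})^2.\qquad∎$$
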